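# A SHORT PROOF OF THE CONCEPT/LABEL TRADE-OFF IN CONCEPT BOTTLENECK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Concept Bottleneck Model (CBM) that lacks some of the relevant concepts cannot fit both its concepts and its labels. The paper *Decoupling Concept Bottleneck Model* [DCBM] quantifies this trade-off using a block QR factorization, a singular value bound for random matrices, and least squares perturbation theory. We give a self-contained proof from one Chernoff bound and the angle between two lines. One correction is unavoidable: **the formal theorem of [DCBM] is false as printed**, and its coefficient $\sqrt{d_2}-\sqrt k$ should be $\sqrt k$, where $d_2$ counts the missing concepts and $k$ is the label dimension. The corrected theorem needs no restriction on the dimensions, halves the coefficient of the concept error, and has a smaller failure probability. It yields the informal theorem of [DCBM] in all dimensions, and the formal one verbatim when $\sqrt{d_2}\le 2\sqrt k+\sqrt{\ln 2}$. We refute the formal one whenever $\sqrt{d_2}\ge 2\sqrt k+2\sqrt{\ln 2}$.

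## 1 INTRODUCTION

A CBM (Koh et al., 2020) predicts human-specified concepts from the input and then predicts the label from those concepts alone. If the concept list is incomplete, the model can reduce its label error by distorting the concepts. The main theorem of [DCBM] limits how much can be gained in this way.

However, its proof relies on two substantial outside results: the bound on the least singular value of a Gaussian matrix (Davidson & Szarek, 2001) and the perturbation bound for least squares residuals (Higham, 2002). Neither is needed. The unexplained part of the labels is an average of $\chi^2$ variables, so convexity controls it. Moreover, a trained model has only one classifier, so it suffices to compare two vectors: the outputs of that classifier on the true and on the predicted concepts.

The contributions of this note are as follows:

• We prove the corrected trade-off without matrix factorizations, random matrix theory, or perturbation theorems. No lemma of [DCBM] is used.

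• We remove the hypothesis $k<\min\{d_1,d_2\}$, which [DCBM] lists as a limitation and which excludes its own CUB experiments.

• We locate the invalid step in the original proof, and determine where the printed statement holds, up to a window of width $\sqrt{\ln2}$ in $\sqrt{d_2}$.

## 2 THEORETICAL RESULTS

### 2.1 CONCEPT BOTTLENECK MODEL (CBM)

Stack $N$ samples as rows. Let $C_1\in\mathbb R^{N\times d_1}$ hold the known concepts, $C_2\in\mathbb R^{N\times d_2}$ the missing concepts, and $Y\in\mathbb R^{N\times k}$ the labels. Write $C=[C_1\,|\,C_2]$ and $d=d_1+d_2$. A CBM with predicted concepts $\hat C\in\mathbb R^{N\times d_1}$ and linear classifier $V\in\mathbb R^{d_1\times k}$ has errors

$$\mathcal E_C=\|\hat C-C_1\|_F,\qquad \mathcal E_Y=\|Y-\hat CV\|_F .$$

A *Sequential* CBM fixes $\hat C=C_1$ and minimizes $\mathcal E_Y$. A *Joint* CBM minimizes $\mathcal E_Y^2+\alpha\mathcal E_C^2$ for some $\alpha>0$. Throughout, we write

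$$P=C_1C_1^\dagger,\qquad A=(I-P)C_2,\qquad \gamma=\|C_1^\dagger\|_2\|Y\|_F .$$

Thus $A$ is the part of the missing concepts orthogonal to the known ones. It is denoted $\mathbb P_{U_2}(C_2)$ in [DCBM].

### 2.2 MAIN THEOREM

We begin with the qualitative statement. The precise version and all proofs are in Appendix B.

**Theorem 1 (Informal).** *Suppose that the labels are a random linear function of all $d$ concepts and that the known concepts are insufficient, i.e., $A\ne0$. With high probability, every Joint CBM satisfies*

$$\mathcal E_Y\ge\Phi(d_1,d_2)-\gamma\,\mathcal E_C, \tag{1}$$

*where $\Phi(d_1,d_2)>0$ grows as concepts pass from the known set to the missing set.*

This is Theorem 1 of [DCBM], with $\gamma$ in place of $2\gamma$. The formal version there (its Theorem 2) asserts that if $k<\min\{d_1,d_2\}$, then for all $\epsilon\ge0$,

$$\mathcal E_Y\ge\frac{\sqrt{d_2}-\sqrt k-\epsilon}{\sqrt d}\,\|A\|_F-2\gamma\,\mathcal E_C\quad\text{with probability at least }1-2e^{-\epsilon^2/2}. \tag{2}$$

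We prove that in all dimensions, and for all $\epsilon\ge0$,

$$\mathcal E_Y\ge\frac{\sqrt k-\epsilon}{\sqrt d}\,\|A\|_F-\gamma\,\mathcal E_C\quad\text{with probability at least }1-e^{-\epsilon^2}. \tag{3}$$

For $d_2\le4k$, statement (3) is term by term at least as strong as (2). It still implies (2) slightly beyond that range (Corollary 1), and soon afterwards (2) becomes false (Proposition 1).

The proof has two steps. The first bounds the *Sequential* label error $\rho$ from below by averaging over the samples. The second shows by plane geometry that $\rho\le\mathcal E_Y+\gamma\mathcal E_C$.

## 3 DISCUSSION AND CONCLUSION

The trade-off that motivates [DCBM] holds, in greater generality than claimed and for elementary reasons. Missing concepts raise the error through $\|A\|_F$, without the further factor $\sqrt{d_2}$ in (2). This note has two limitations. First, like [DCBM], it treats squared training errors and a linear classifier. Second, it does not decide the printed statement (2) in the window $\sqrt{\ln2}<\sqrt{d_2}-2\sqrt k<2\sqrt{\ln2}$, although (1) and (3) hold there as everywhere else.

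## REFERENCES

[DCBM] *Decoupling Concept Bottleneck Model.* Manuscript. All numbering and all comments here refer to the version whose formal result is Theorem 2 of its Appendix C.

Z. Bujanović and D. Kressner. Norm and trace estimation with random rank-one vectors. arXiv:2004.06433, 2020.

J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters*, 1986.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

S. Gratton and D. Titley-Peloquin. Improved bounds for small-sample estimation. *SIAM Journal on Matrix Analysis and Applications*, 2018.

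N. J. Higham. *Accuracy and Stability of Numerical Algorithms.* SIAM, 2nd edition, 2002.

P. W. Koh, T. Nguyen, Y. S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. Concept bottleneck models. *ICML*, 2020.

A. Mahinpei et al. Promises and pitfalls of black-box concept learning models. arXiv:2106.13314, 2021.

F. Roosta-Khorasani and U. Ascher. Improved bounds on sample size for implicit matrix trace estimators. *Foundations of Computational Mathematics*, 2015.

P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 1973.

X. Xu. On the perturbation of an $L^2$-orthogonal projection. arXiv:1809.00200, 2018.

# A RELATED WORKS

**Insufficient Concepts in CBMs.** The *Sequential* and *Joint* training schemes are due to Koh et al. (2020). Mahinpei et al. (2021) observe experimentally that incomplete concept sets push extra information into the bottleneck. The closest work is [DCBM], from which we take the model, the form of the inequality, and the plan of treating the *Sequential* model first. We know of no other proof or earlier correction of its theorem.

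**Perturbation of Projections.** The sensitivity of least squares residuals is classical (Wedin, 1973; Higham, 2002). When $\hat C$ and $C_1$ have equal rank, inequality (6) below also follows from Sun's bound $\|\hat C\hat C^\dagger-P\|_2\le\|C_1^\dagger\|_2\|\hat C-C_1\|_2$; see Xu (2018, Eq. 1.2c) and the related Theorem 2.2 of Drineas & Ipsen (2018). Such bounds rest on a symmetry of the principal angles between subspaces of equal dimension, usually derived from a singular value or CS decomposition. Our simplification is to pass to two lines in $\mathbb R^{N\times k}$, where this symmetry is immediate and ranks need not be compared.

**Gaussian Norm Estimation.** The tail bound in Step 1 is standard in trace and norm estimation (see Gratton & Titley-Peloquin, 2018), and we claim no novelty for it. Convexity is combined with Chernoff's method by Roosta-Khorasani & Ascher (2015) and Bujanović & Kressner (2020). They average over eigenvectors, whereas we average over rows, which avoids diagonalization. The $\chi^2$ computation is the familiar one from proofs of the Johnson–Lindenstrauss lemma (cf. Dasgupta & Gupta, 2003).

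# B THEORETICAL RESULTS

## B.1 ASSUMPTIONS

We keep only the following parts of the model of [DCBM].

**Assumption 1.** *The labels are $Y=CW^\top$, where $W=[W_1\,|\,W_2]\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1/d)$ entries. The matrix $W$ is drawn independently of the concepts and of the choice of known concepts.*

**Assumption 2.** *A Joint CBM is a minimizer of $\mathcal E_Y^2+\alpha\mathcal E_C^2$ over all pairs $(\hat C,V)$, where $\alpha>0$.*

Assumption 2 is problem (19) of [DCBM], which expresses the universal approximation property of the concept network. The Lipschitz and non-redundancy conditions imposed there are not needed. By independence, we may condition on $C_1$ and $C_2$ in Sec. B.2.

## B.2 MAIN RESULTS

**Theorem 2.** *Under Assumptions 1 and 2, let $N,d_1,d_2,k\ge1$ be arbitrary and let $0<s\le1$. With probability at least $1-\big(se^{(1-s^2)/2}\big)^k$, every Joint CBM, for every $\alpha>0$, satisfies*

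$$\mathcal E_Y\ge s\sqrt{k/d}\;\|A\|_F-\gamma\,\mathcal E_C. \tag{4}$$

*In particular, (3) holds for all $\epsilon\ge0$. If $C_1$ has full column rank, the same conclusions hold for all pairs $(\hat C,V)$, optimal or not.*

**Proof.** Since $(I-P)C_1=0$, the *Sequential* label error is

$$\rho:=\min_{M}\|Y-C_1M\|_F=\|(I-P)Y\|_F=\|AW_2^\top\|_F .$$

*Step 1: with the stated probability, $\rho\ge s\sqrt{k/d}\,\|A\|_F$.* We may assume $A\neq0$. Summing over the nonzero rows $a_n$ of $A$,

$$S:=\frac{d\rho^2}{\|A\|_F^2}=\sum_n\frac{\|a_n\|^2}{\|A\|_F^2}\cdot\frac{d\,\|W_2a_n\|^2}{\|a_n\|^2}$$

is a convex combination of $\chi^2_k$ variables. However they depend on each other, convexity of the exponential gives $\mathbb Ee^{-tS}\le\mathbb Ee^{-t\chi_k^2}=(1+2t)^{-k/2}$ for $t\ge0$. Markov's inequality with $1+2t=s^{-2}$ yields

$$\Pr(S\le s^2k)\le e^{ts^2k}(1+2t)^{-k/2}=\big(se^{(1-s^2)/2}\big)^k. \tag{5}$$

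*Step 2: for every $W$,*

$$\rho\le\mathcal E_Y+\gamma\,\mathcal E_C. \tag{6}$$

The orthogonal projector $Q=C_1^\dagger C_1$ satisfies $C_1Q=C_1$, and also $\hat CQ=\hat C$. The latter is trivial if $C_1$ has full column rank, as then $Q=I$. Otherwise it follows from optimality: for $T=(I+Q)/2$, the pair $(\hat CT,T^{-1}V)$ has the same label error and lowers $\mathcal E_C^2$ by $\frac34\|\hat C(I-Q)\|_F^2$.

Regard $u=C_1V$ and $v=\hat CV$ as vectors in the Euclidean space $\mathbb R^{N\times k}$. Then $v-u=(\hat C-C_1)QV=(\hat C-C_1)C_1^\dagger u$, so

$$\|v-u\|_F\le\|C_1^\dagger\|_2\,\mathcal E_C\,\|u\|_F .$$

If $v=0$, then $\mathcal E_Y=\|Y\|_F\ge\rho$ and (6) holds. Otherwise $u\ne0$ as well, and the angle $\theta$ between the lines $\mathbb Ru$ and $\mathbb Rv$ satisfies

$$\sin\theta=\frac{\operatorname{dist}(u,\mathbb Rv)}{\|u\|_F}\le\|C_1^\dagger\|_2\,\mathcal E_C .$$

Project $Y$ orthogonally onto $\mathbb Rv$ to get $p$, and project $p$ orthogonally onto $\mathbb Ru$ to get $q$. The first move has length at most $\|Y-v\|_F=\mathcal E_Y$. The second has length $\|p\|_F\sin\theta\le\|Y\|_F\sin\theta\le\gamma\mathcal E_C$. Since $q$ is a multiple of $C_1V$, we have $\rho\le\|Y-q\|_F$, and the triangle inequality gives (6).

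The two steps prove (4). Statement (3) is trivial for $\epsilon\ge\sqrt k$. For $\epsilon<\sqrt k$, take $s=1-\epsilon/\sqrt k$. Since $\ln s\le-(1-s)-\frac12(1-s)^2$, the right side of (5) is at most $e^{-k(1-s)^2}=e^{-\epsilon^2}$. $\square$

**Proof of Theorem 1.** Given $\delta\in(0,1)$, take $s=\delta^{1/k}/\sqrt e$ in Theorem 2. Then (1) holds with probability at least $1-\delta$ for

$$\Phi=\delta^{1/k}\sqrt{\frac{k}{ed}}\;\|A\|_F>0 .$$

Here $\|A\|_F^2=\|(I-P)C\|_F^2$ is the sum of the squared distances from all $d$ concept columns to the span of the known ones. Hiding a known concept raises $d_2$, lowers $d_1$, and can only shrink this span. Hence $\Phi$ does not decrease. It increases strictly if the columns of $C$ are linearly independent, because the distance of the hidden column becomes positive. $\square$

For example, if $C^\top C=NI$, then $\Phi$ is proportional to $\sqrt{d_2/(d_1+d_2)}$.

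**Corollary 1.** *If $\sqrt{d_2}\le2\sqrt k+\sqrt{\ln2}$, then (2) holds for all $\epsilon\ge0$.*

**Proof.** Put $c=\sqrt{\ln2}$. For $\epsilon<c$, the probability claimed in (2) is negative. For $\epsilon\ge c$, apply (3) with $\epsilon-c$ in place of $\epsilon$. This gives (2) because $\sqrt k+c\ge\sqrt{d_2}-\sqrt k$ and

$$(\epsilon-c)^2=\tfrac12\epsilon^2-c^2+\tfrac12(\epsilon-2c)^2\ge\tfrac12\epsilon^2-\ln2. \qquad\square$$

## B.3 DISCUSSION OF THE MAIN THEORY

This section shows that the correction is necessary. Nothing above depends on it.

Eq. 16 of [DCBM] uses $\|AW_2^\top\|_F\ge\sigma_{\min}(W_2)\|A\|_F$, where $\sigma_{\min}$ is the $k$-th singular value. But $W_2$ acts on the rows of $A$ as a map $\mathbb R^{d_2}\to\mathbb R^k$, and this map has a kernel because $k<d_2$. The step is therefore invalid. In fact $\mathbb E\rho^2=(k/d)\|A\|_F^2$ exactly, so the true scale of the coefficient is $\sqrt k$. For $k\ge d_2$ the original step would be valid, but it would give the coefficient $\sqrt k-\sqrt{d_2}-\epsilon$, which is weaker than (3).

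To see that the statement itself fails, take independent inputs $x_n\sim\mathcal N(0,I_d)$ and let the concept map be the identity. This map is Lipschitz. The concepts are independent, hence non-redundant in the sense of [DCBM]. The inputs are almost surely distinct, so every $\hat C$ is realized by a Lipschitz map. Thus all assumptions of [DCBM] are met when $k<\min\{d_1,d_2\}$.

**Proposition 1.** *In this model, let $\pi$ be the probability that a Joint CBM exists and that every Joint CBM violates the inequality in (2).*

*(a) Suppose $\sqrt{d_2}\ge2\sqrt k+2\sqrt{\ln2}$ and $d_1>k$, and put $\epsilon=\sqrt{d_2}-2\sqrt k$. If $\alpha$ and then $N$ are large enough, then $\pi>\frac12\ge2e^{-\epsilon^2/2}$. Hence (2) is false.*

*(b) Fix any $k\ge1$, $\alpha>0$ and $\epsilon\ge0$, and let $d_1=d_2^2$. If $d_2$ and then $N$ are large enough, then $\pi$ is arbitrarily close to $1$.*

**Proof.** The *Sequential* CBM has objective value $\rho^2$. So the closed set $K$ of pairs with $\mathcal E_Y^2+\alpha\mathcal E_C^2\le\rho^2$ is nonempty and contains every minimizer. On $K$, the Cauchy–Schwarz inequality gives

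$$\mathcal E_Y+2\gamma\mathcal E_C\le\rho\sqrt{1+4\gamma^2/\alpha}. \tag{7}$$

For $N\ge d$, we also have on $K$

$$\big(\sigma_{\min}(C_1)-\rho/\sqrt\alpha\big)\|V\|_F\le\|\hat CV\|_F\le\|Y\|_F+\rho .$$

Hence $K$ is compact, and a minimizer exists, whenever $\rho<\sqrt\alpha\,\sigma_{\min}(C_1)$.

As $N\to\infty$, the law of large numbers gives $C^\top C/N\to I_d$ almost surely. Since $A^\top A=C_2^\top C_2-C_2^\top C_1(C_1^\top C_1)^{-1}C_1^\top C_2$, it follows that $A^\top A/N\to I_{d_2}$. Therefore

$$\frac{\sigma_{\min}(C_1)}{\sqrt N}\to1,\qquad\frac{\|A\|_F}{\sqrt N}\to\sqrt{d_2},\qquad\frac{\rho}{\sqrt N}\to\|W_2\|_F,\qquad\gamma\to\|W\|_F .$$

Put $Z=\sqrt{d/d_2}\,\|W_2\|_F$, so that $d_2Z^2\sim\chi^2_{kd_2}$, and define the event

$$B=\Big\{\|W_2\|_F^2<\alpha\ \text{ and }\ Z\sqrt{1+4\|W\|_F^2/\alpha}<\sqrt{d_2}-\sqrt k-\epsilon\Big\}.$$

Almost surely on $B$, for all large $N$, a minimizer exists and by (7) every minimizer violates the inequality in (2). Fatou's lemma gives $\liminf_{N}\pi\ge\Pr(B)$.

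In case (a), $\sqrt{d_2}-\sqrt k-\epsilon=\sqrt k$. As $\alpha\to\infty$, $\Pr(B)$ therefore increases to $\Pr(\chi^2_{kd_2}<kd_2)$. This exceeds $\frac12$, since the median of a gamma distribution is strictly below its mean (Chen & Rubin, 1986). Also, $\epsilon^2\ge4\ln2$ gives $2e^{-\epsilon^2/2}\le\frac12$.

In case (b), let $d_2\to\infty$. Then $\mathbb E\|W_2\|_F^2=kd_2/d\to0$ and $\mathbb EZ^2=\mathbb E\|W\|_F^2=k$, while $\sqrt{d_2}-\sqrt k-\epsilon\to\infty$. Markov's inequality gives $\Pr(B)\to1$. $\square$

For scalar labels ($k=1$), for instance, the printed statement (2) is true for $d_2\le8$ and false for $d_2\ge14$, while (3) holds for every $d_2$.
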